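\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bD}{\bar{\Delta}_n}
\newcommand{\fRS}{f_{n,\mathrm{RS}}}
\newcommand{\si}{\mathsf{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}

\title{A short proof of the fundamental limits of linear regression\\ with linear or sublinear sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the replica-symmetric formulas for the mutual information and the minimum mean-square error (MMSE) of Gaussian linear regression in the setting of Truong (2023). There are $n$ unknowns, $O(n^\alpha)$ of them nonzero on average, and $\delta n^\alpha$ observations, with $0<\alpha\le1$. Both formulas follow from one inequality for the mutual information as a function of the number of observations. The proof needs no adaptive interpolation, no averaging over a perturbation and no message passing. Truong's printed statement mixes two normalizations of the sensing matrix, and we show that it is false if read literally. We prove it under each of the two normalizations, with a polynomial rate for the mutual information.
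\end{abstract}

\section{Introduction}
Compressed sensing, multiuser detection and Bayesian regression all ask how well a vector can be recovered from noisy random projections. The replica method predicts the answer for Gaussian projections and an i.i.d.\ signal: the mutual information is the minimum of a potential in one real variable, and the MMSE is the point where that minimum is attained. The main theorem of \citet[Theorem 1]{Truong} states this prediction for a family of models running from the classical linear regime ($\alpha=1$) to regimes with sublinearly many observations ($\alpha<1$). The known proofs are long already for $\alpha=1$. This paper derives the result for the whole family from the I-MMSE identity and three textbook inequalities.

\subsection{Related Papers}
The prediction is due to \citet{Tanaka} and \citet{GV}. Its first two proofs restrict the shape of the potential. \citet{BMDK} combine Guerra--Toninelli interpolation with spatial coupling and state evolution, and allow at most three stationary points. \citet{RP} relate the information in one more observation to the MMSE, prove a fixed-point equation for the MMSE, and select the right solution through a boundary condition and a single-crossing assumption.

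Adaptive interpolation \citep{BM,BKMMZ} removes these restrictions. It perturbs the model, proves that the overlap concentrates on average over the perturbation, and constructs an interpolation path that follows the overlap. \citet{LBM} and \citet{Truong} carry this method to sublinear sparsity. Another approach identifies the limit as the solution of a Hamilton--Jacobi equation \citep{Mourrat,DM}. It was applied to generalized linear models by \citet{CX} and to perceptrons by \citet{CM}.

The closest earlier work is that of \citet{RP}. Our Lemma~\ref{lem:slope} is a form of their Theorem 2 with a side channel. The plan of its proof is also theirs: monotone information increments, the posterior variance, and a variance bound for the information density. Measuring the non-Gaussianity of a projection by its mutual information with the projection vector comes from \citet{ReevesCLT}. \citet{ReevesAGN} proposed Legendre transforms in a Gaussian side channel as an alternative to the replica method. The function \eqref{eq:g} below is a Hopf--Lax expression, and working at its minimizer is the contact-point argument of the Hamilton--Jacobi approach.

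\subsection{Contributions}
The contribution is the proof, which is shorter than the earlier ones for three reasons.
\begin{itemize}
\item We minimize over the strength of a side channel, with a logarithmic penalty. The first-order condition shows that the minimum hardly changes when observations are added or removed. This one computation, \eqref{eq:step}, gives both the upper and the lower bound. It replaces the adaptive path, and it makes the fixed-point theorem, boundary condition and single-crossing assumption of \citet{RP} unnecessary.
\item We show that a new observation is nearly Gaussian by applying the logarithmic Sobolev inequality to its measurement vector. The error is bounded directly by the drop in MMSE over two observations, and these drops telescope (Lemma~\ref{lem:one}). This replaces the perturbation argument for overlap concentration, and the conditional central limit theorem.
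\item The same inequality, Lemma~\ref{lem:slope}, holds without side channel and gives the MMSE. We do not pass through the measurement MMSE.
\end{itemize}
We also correct the normalization in the statement (Remark~\ref{rem}). The algorithmic results of \citet{Truong} are separate from this theorem and are not treated here.

\subsection{Paper Organization}
Section~\ref{sec:setting} gives the model and the standard facts we use. Section~\ref{sec:limits} states and proves the theorem. Appendix A proves a variance bound, and Appendices B and C concern only the scalar channel and the potential.

\section{Problem Settings}\label{sec:setting}
\subsection{Model}
Fix $\alpha\in(0,1]$ and $\delta>0$, and let $m=\delta n^\alpha$, ignoring rounding. We observe $A\in\R^{m\times n}$ and
\[
Y=AS+\sqrt{\Delta_n}\,W,
\]
where $A$, $S$ and $W\sim\calN(0,\mathrm{Id}_m)$ are independent. The assumptions are as follows.
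\begin{enumerate}
\item The entries of $A$ are i.i.d.\ $\calN(0,1/N)$, where either $N=n$ or $N=m$.
\item The entries of $S$ are i.i.d.\ with law $P_{k/n}$, where $k=O(n^\alpha)$. Here $P_\kappa$ is the mixture that gives weight $1-\kappa$ to the point $0$ and weight $\kappa$ to a fixed law $P_*$ with finite support in $[-s_{\max},s_{\max}]$.
\item $\Delta_n$ is any sequence bounded away from zero.
\end{enumerate}
Put $\bD:=N\Delta_n/n$. This is the noise variance once the matrix has been rescaled to have entries of variance $1/n$.

\subsection{Notations and Standard Facts}
We write $h$ for differential entropy and $x_\pm=\max(\pm x,0)$. The constant $C$ may change from line to line and depends only on $\alpha$, $\delta$, $s_{\max}$, $\sup k/n^\alpha$ and $\inf\Delta_n$. Throughout, $n$ is large. For a scalar input $S\sim P_\kappa$ observed as $\sqrt r\,S+\calN(0,1)$, let $\si_\kappa(r)$ be the mutual information and $\mmse_\kappa(r)$ the MMSE. Both are continuous in $(\kappa,r)$. Define
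\[
p(u,s):=\tfrac12\Big[s-u+u\log\frac us\Big]\ge0\qquad(u\ge0,\ s>0),
\]
with $p(0,s)=s/2$. Expanding, and using $\log x\le x-1$, we get for $u>0$ and $u'\ge0$
\begin{equation}\label{eq:p}
p(u',s)=p(u,s)+\frac{u'-u}{2}\log\frac us+p(u',u),\qquad 0\le p(u',u)\le\frac{(u'-u)^2}{2u}.
\end{equation}

We use the following facts, in which $G$ is a standard Gaussian vector with law $\gamma$ and $X$ is an independent random vector with finitely many values.
\begin{itemize}
\item[(F1)] $\frac{d}{ds}I(X;\sqrt sX+G)=\frac12\E\|X-\E[X|\sqrt sX+G]\|^2$ \citep{GSV}.
\item[(F2)] Among real random variables of a given variance, the Gaussian has the largest entropy.
\item[(F3)] $\int f\log f\,d\gamma\le\frac12\int\|\nabla\log f\|^2f\,d\gamma$ for every smooth positive probability density $f$ with respect to $\gamma$ \citep{Gross}.
\item[(F4)] Let $X$ have independent entries, let $F=F(G,X)$ be square integrable and smooth in $G$, and let $F^{(i)}$ be its value after $X_i$ is resampled. Then $\Var F\le\E\|\nabla_GF\|^2+\sum_i\E(F^{(i)}-F)_+^2$. This is the Efron--Stein inequality with the Gaussian Poincar\'e inequality \citep[Theorems 3.1 and 3.20]{BLM}.
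\end{itemize}

\section{Information-Theoretic Fundamental Limits}\label{sec:limits}
The replica-symmetric potential of \citet{Truong} is
\[
\fRS(E;\Delta):=\frac\delta2\Big[\log\Big(1+\frac E\Delta\Big)-\frac{E}{E+\Delta}\Big]+n^{1-\alpha}\,\si_{k/n}\Big(\frac{\delta n^{\alpha-1}}{E+\Delta}\Big),\qquad E\in[0,\nu_n].
\]
We allow any $\nu_n\ge\Var S_1$. For $\alpha=1$ the substitution $r=\delta/(E+\Delta)$ turns the potential into $\Phi_{k/n,\Delta}(r)$, where
\[
\Phi_{\kappa,\Delta}(r):=\si_\kappa(r)+p(\delta,r\Delta),\qquad r>0.
\]
The MMSE formula uses the following condition, which is vacuous for $\alpha<1$.
\begin{itemize}
\item[(U)] For every limit point $(\kappa,\Delta)\in(0,1]\times(0,\infty)$ of $(k/n,\bD)$, the function $\Phi_{\kappa,\Delta}$ has a unique minimizer.
\end{itemize}

\begin{theorem}\label{thm}
Under Assumptions 1--3,
\begin{equation}\label{eq:MI}
\frac{I(S;Y|A)}{n^\alpha}-\min_{E\in[0,\nu_n]}\fRS(E;\bD)=O\big(m^{-1/32}\log m\big).
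\end{equation}
Let $\tilde E_n$ attain this minimum and let $\hat S=\E[S|Y,A]$. If \textup{(U)} holds, then
\begin{equation}\label{eq:MMSE}
\lim_{n\to\infty}\Big[\frac1{n^\alpha}\sum_{i=1}^n\E(S_i-\hat S_i)^2-n^{1-\alpha}\tilde E_n\Big]=0.
\end{equation}
Condition \textup{(U)} holds in particular if $\fRS(\cdot\,;\Delta)$ has a unique minimizer for all $n$ and all $\Delta>0$.
\end{theorem}

\begin{remark}\label{rem}
Theorem~\ref{thm} compares with Theorem 1 of \citet{Truong} as follows.
\begin{itemize}
\item The printed theorem takes $N=m$ in the model but uses $\fRS(E;\Delta_n)$, which is the potential for $N=n$. This combination is false. For $\alpha<1$, $k=n^\alpha$ and $\Delta_n=\Delta$, its potential has minimum tending to $0$, whereas
\begin{equation}\label{eq:counter}
\frac{I(S;Y|A)}{n^\alpha}\to\frac\delta2\log\Big(1+\frac{\E_{P_*}S^2}{\delta\Delta}\Big)
\end{equation}
(see Appendix B). Theorem~\ref{thm} contains both repairs. The case $N=n$ gives the printed formulas unchanged, and the case $N=m$ gives the correct formulas for the printed model.
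\item The printed choice $\nu_n=n^{\alpha-1}\E_{P_*}S^2$ is admissible when $k\le n^\alpha$. For larger $k$ it should be multiplied by $k/n^\alpha$.
\item The printed hypothesis, uniqueness at every noise level, is the last sentence of Theorem~\ref{thm}. It is not needed for \eqref{eq:MI}. If $\alpha=1$ and both $k/n$ and $\Delta_n$ are constant, (U) asks for uniqueness at that one noise level. For varying $\Delta_n$, uniqueness only along the sequence could not suffice: at a first-order transition the minimizer jumps, while for each $n$ the MMSE is continuous in the noise level.
\end{itemize}
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{Step 1: A two-parameter model.}
Let $X:=S/\sqrt{N\Delta_n}$. Then $X_i^2\le C/m$, and $X_i\ne0$ with probability at most $k/n\le Cm/n$. Hence
\begin{equation}\label{eq:moments}
\E e^{\|X\|^2}\le\Big(1+\frac kn(e^{C/m}-1)\Big)^n\le C,\qquad \Var\|X\|^2\le n\E X_1^4\le\frac Cm.
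\end{equation}
In particular, $X$ and its conditional expectations have norms with bounded moments of every order.

Take $a_1,a_2,\ldots$ and $\tilde W$ standard Gaussian in $\R^n$, and $W_1,W_2,\ldots$ standard Gaussian in $\R$, independent of each other and of $X$. For $s\ge0$ and $j\ge0$, let the data $D_j$ consist of
\[
\sqrt s\,X+\tilde W\qquad\text{and}\qquad (a_\mu,y_\mu)_{\mu\le j},\quad y_\mu:=\ip{a_\mu}{X}+W_\mu.
\]
Define the posterior mean, the posterior variance and the information density by
\[
\hat X_j:=\E[X|D_j],\qquad V_j:=\E\big[\|X-\hat X_j\|^2\,\big|\,D_j\big],\qquad \Lambda_j:=\log\frac{P(X|D_j)}{P(X)},
\]
and put
\[
I_j(s):=\E\Lambda_j=I(X;D_j),\qquad M_j(s):=\E V_j,\qquad d_j(s):=I_{j+1}(s)-I_j(s).
\]
We omit $s$ when it is fixed. The original model is $(j,s)=(m,0)$, and $j=0$ gives $n$ scalar channels:
\begin{equation}\label{eq:dict}
\begin{aligned}
I_m(0)&=I(S;Y|A),&\bD M_m(0)&=\E(S_1-\hat S_1)^2,\\
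I_0(s)&=n\,\si_{k/n}\big(s/(n\bD)\big),&\bD M_0(s)&=\mmse_{k/n}\big(s/(n\bD)\big).
\end{aligned}
\end{equation}
Applying (F1) conditionally on the $j$ measurements gives $I_j'(s)=M_j(s)/2$.

The sequence $M_j$ is non-increasing in $j$. So is $d_j=h(y_{j+1}|a_{j+1},D_j)-h(W_1)\ge0$, because the measurements are exchangeable and conditioning reduces entropy. Given $D_j$, a fresh measurement with vector $a$ has variance $1+a^T\mathrm{Cov}(X|D_j)a$, whose average over $a$ is $1+V_j$. Also, $\E[\Lambda_{j+L}-\Lambda_j|D_j]$ is the information in $L$ fresh measurements of a signal drawn from the posterior. Subadditivity of entropy, (F2) and Jensen's inequality therefore give
\begin{equation}\label{eq:maxent}
\E[\Lambda_{j+L}-\Lambda_j\,|\,D_j]\le\frac L2\log(1+V_j),\qquad\text{and so}\qquad 2d_j\le\log(1+M_j)\le C.
\end{equation}

\medskip
\emph{Step 2: The slope of $I_j$ in $j$.}
We show that the bound on $d_j$ in \eqref{eq:maxent} is nearly an equality for most $j$. The first lemma is an application of (F4), carried out in Appendix A.

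\begin{lemma}\label{lem:var}
For $j,s\le3m$ we have $\Var\Lambda_j\le Cm^{3/2}$.
\end{lemma}

\begin{lemma}\label{lem:one}
For all $j$ and $s$ we have $\E\log(1+V_j)\le2d_j+C(M_j-M_{j+2})^{1/4}+Cm^{-1/2}$.
\end{lemma}

\begin{proof}
Write $\bar X:=X-\hat X_j$. We first claim that every $D_{j+1}$-measurable vector $\xi$ with $\E\|\xi\|^8\le C$ satisfies
\begin{equation}\label{eq:orth}
\E\ip{\xi}{\bar X}^2\le C(M_j-M_{j+2})^{1/2}.
\end{equation}
Indeed, let $\zeta:=\big(y_{j+2}-\ip{a_{j+2}}{\hat X_j}\big)\ip{a_{j+2}}{\xi}\,\xi$. Averaging over $(a_{j+2},W_{j+2})$ gives
\[
\E[\zeta|X,D_{j+1}]=\ip{\xi}{\bar X}\xi,\qquad \E\|\zeta\|^2\le\E\big[\|\xi\|^4(1+3\|\bar X\|^2)\big]\le C.
\]
Since $\zeta$ is $D_{j+2}$-measurable, $\E\ip{\xi}{\bar X}^2=\E\ip{\zeta}{\bar X}=\E\ip{\zeta}{\hat X_{j+2}-\hat X_j}$. Now \eqref{eq:orth} follows from the Cauchy--Schwarz inequality and $\E\|\hat X_{j+2}-\hat X_j\|^2=M_j-M_{j+2}$.

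Next let $a:=a_{j+1}$ and $R:=y_{j+1}-\ip{a}{\hat X_j}=\ip{a}{\bar X}+W_{j+1}$. Given $(X,D_j)$, the law of $R$ is $\calN(0,1+\|\bar X\|^2)$. As $h(R|D_j)\ge h(R|X,D_j)$, we obtain
\begin{equation}\label{eq:d}
d_j=h(R|D_j)-I(a;R|D_j)-h(W_1)\ge\tfrac12\E\log(1+\|\bar X\|^2)-I(a;R|D_j).
\end{equation}
Let $\varphi$ be the $\calN(0,1)$ density. Given $D_j$ and $R=z$, the vector $a$ has a density with respect to $\gamma$ proportional to $b\mapsto\E[\varphi(z-\ip{b}{\bar X})|D_j]$. By Bayes' rule, the gradient of its logarithm at $(b,z)=(a,R)$ is $\xi:=\E[W_{j+1}\bar X|D_{j+1}]$. Thus (F3) and \eqref{eq:orth} give
\begin{equation}\label{eq:lsi}
2I(a;R|D_j)\le\E\|\xi\|^2=\E\big[W_{j+1}\ip{\xi}{\bar X}\big]\le\big(\E\ip{\xi}{\bar X}^2\big)^{1/2}\le C(M_j-M_{j+2})^{1/4}.
\end{equation}

Finally, $\|\bar X\|^2-V_j=\|X\|^2-\E[\|X\|^2|D_j]-2\ip{\hat X_j}{\bar X}$. By \eqref{eq:moments}, and by \eqref{eq:orth} with $\xi=\hat X_j$, its expected absolute value is at most $Cm^{-1/2}+C(M_j-M_{j+2})^{1/4}$. Since $\log(1+x)$ is $1$-Lipschitz for $x\ge0$, the lemma follows from \eqref{eq:d} and \eqref{eq:lsi}.
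\end{proof}

\begin{lemma}\label{lem:slope}
For integers $0\le j,j'\le2m$ and for $0\le s\le2m$,
\[
I_{j'}(s)\le I_j(s)+\frac{j'-j}{2}\log\big(1+M_j(s)\big)+Cm^{15/16}.
\]
\end{lemma}

\begin{proof}
For $j'\ge j$ this holds with no error term, by \eqref{eq:maxent} and the monotonicity of $d_j$. For $j'<j$, we have $I_j-I_{j'}=\sum_{j'\le l<j}d_l$, and $M_l\ge M_j$ in this range. So it suffices to prove
\begin{equation}\label{eq:sum}
\sum_{l<2m}\big[\log(1+M_l)-2d_l\big]\le Cm^{15/16},
\end{equation}
where every term is nonnegative by \eqref{eq:maxent}.

Fix $l<2m$. Let $L:=\lceil m^{7/8}\rceil$ and
\[
U:=\log(1+V_l)-2d_{l+L},\qquad T:=\frac2L\E[\Lambda_{l+L}-\Lambda_l\,|\,D_l].
\]
We have $\log(1+V_l)\ge T$ by \eqref{eq:maxent}, and $\E T\ge2d_{l+L}$ by monotonicity. Hence $U\ge T-\E T$, and Lemma~\ref{lem:var} gives $\E U_-\le Cm^{3/4}/L\le Cm^{-1/8}$. By Lemma~\ref{lem:one},
\[
\E U_+=\E U+\E U_-\le\eta_l:=2(d_l-d_{l+L})+C(M_l-M_{l+2})^{1/4}+Cm^{-1/8}.
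\]
Since $1-e^{-u}\le\sqrt{u_+}$ for all real $u$,
\[
1+M_l-e^{2d_{l+L}}=\E\big[(1+V_l)(1-e^{-U})\big]\le\big(\E(1+V_l)^2\,\E U_+\big)^{1/2}\le C\sqrt{\eta_l}.
\]
As $0\le d_{l+L}\le d_l$, this implies $\log(1+M_l)-2d_l\le C\sqrt{\eta_l}$. The differences in $\eta_l$ telescope: $\sum_l(d_l-d_{l+L})\le Ld_0\le CL$ and $\sum_l(M_l-M_{l+2})\le2M_0\le C$. By Jensen's inequality, the average of $\eta_l$ over $l<2m$ is at most $Cm^{-1/8}$, and that of $\sqrt{\eta_l}$ is at most $Cm^{-1/16}$. This proves \eqref{eq:sum}.
\end{proof}

\emph{Step 3: The mutual information.}
Fix an integer $t\in[m/2,2m]$ and define
\begin{equation}\label{eq:g}
g(j):=\inf_{s>0}\big\{I_j(s)+p(t-j,s)\big\},\qquad j=0,1,\ldots,t.
\end{equation}
Then $g(t)=I_t(0)$ and $g(0)=\min F_t$, where $F_t(s):=I_0(s)+p(t,s)$. We show that $g$ is almost constant.

For $j<t$ the penalty tends to infinity as $s\to0$ and as $s\to\infty$. So the infimum is attained, and at any minimizer $s$ the derivative vanishes:
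\begin{equation}\label{eq:foc}
1+M_j(s)=\frac{t-j}{s}.
\end{equation}
In particular $s\le2m$. Use this $s$ as a trial point for $g(j')$, where $0\le j'\le t$. Lemma~\ref{lem:slope} and \eqref{eq:p} give
\[
g(j')-g(j)\le\frac{j'-j}{2}\Big[\log\big(1+M_j(s)\big)-\log\frac{t-j}{s}\Big]+\frac{(j'-j)^2}{2(t-j)}+Cm^{15/16}.
\]
The bracket vanishes by \eqref{eq:foc}. Therefore, whichever of $j$ and $j'$ is larger,
\begin{equation}\label{eq:step}
g(j')-g(j)\le\frac{(j'-j)^2}{2(t-j)}+Cm^{15/16}\qquad(j<t).
\end{equation}
To bound $g(t)$ from below, use the trial point $s=t-j$, where the penalty is zero:
\begin{equation}\label{eq:end}
g(j)\le I_j(t-j)\le I_j(0)+C(t-j)\le g(t)+C(t-j).
\end{equation}

Let $K:=\lceil m^{1/32}\rceil$ and $j_q:=\lfloor qt/K\rfloor$ for $0\le q\le K$. Then $j_q-j_{q-1}\le2t/K$ and $t-j_q\ge(K-q)t/K$. Apply \eqref{eq:step} in both directions to each pair $j_{q-1},j_q$ with $q<K$, and apply \eqref{eq:step} and \eqref{eq:end} to the last pair. Summing,
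\begin{equation}\label{eq:main}
\big|I_t(0)-\min F_t\big|\le\sum_{q=1}^{K-1}\frac{2t}{K(K-q)}+\frac{Ct}{K}+CKm^{15/16}\le Cm^{31/32}\log m.
\end{equation}

By \eqref{eq:dict}, the substitution $s=m/(1+E/\bD)$ gives $F_m(s)=n^\alpha\fRS(E;\bD)$. By \eqref{eq:foc} with $j=0$, every minimizer $s$ of $F_m$ corresponds to
\begin{equation}\label{eq:fixed}
E=\bD M_0(s)=\mmse_{k/n}\big(s/(n\bD)\big)\in[0,\nu_n],\qquad s\le m.
\end{equation}
So $F_m$ on $(0,\infty)$ and $n^\alpha\fRS(\cdot\,;\bD)$ on $[0,\nu_n]$ have the same minimum and corresponding minimizers. Taking $t=m$ in \eqref{eq:main} proves \eqref{eq:MI}.

\medskip
\emph{Step 4: The MMSE.}
By symmetry, \eqref{eq:MMSE} says that $n^{1-\alpha}[\E(S_1-\hat S_1)^2-\tilde E_n]\to0$. Every subsequence has a further subsequence that falls under one of the following two cases, so it is enough to treat each.

\emph{Case 1: $\alpha=1$ and $(k/n,\bD)\to(\kappa,\Delta)\in(0,1]\times(0,\infty)$.}
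Let $\ell:=\lceil m^{63/64}\rceil$ and $t:=m\pm\ell$, so that the errors in \eqref{eq:main} and Lemma~\ref{lem:slope} are $o(\ell)$. Let $s_t$ minimize $F_t$, and let $s_m$ be the minimizer of $F_m$ that corresponds to $\tilde E_n$. By \eqref{eq:foc}, these points lie in $[m/C,2m]$. Using \eqref{eq:p}, and then \eqref{eq:main} together with Lemma~\ref{lem:slope} at $s=0$, we get
\[
F_m(s_t)+\frac{t-m}{2}\log\frac{m}{s_t}\le F_t(s_t)\le F_m(s_m)+\frac{t-m}{2}\log\big(1+M_m(0)\big)+o(\ell).
\]
Hence
\begin{equation}\label{eq:sandwich}
0\le F_m(s_t)-F_m(s_m)\le\frac{t-m}{2}\log\frac{(1+M_m(0))\,s_t}{m}+o(\ell).
\end{equation}
The right side is $O(\ell)=o(n)$. Moreover, $F_m(n\bD r)/n=\Phi_{k/n,\bD}(r)$ converges locally uniformly to $\Phi_{\kappa,\Delta}(r)$. So every limit point of $s_t/(n\bD)$ or of $s_m/(n\bD)$ minimizes $\Phi_{\kappa,\Delta}$, and (U) gives $s_t/s_m\to1$. Dividing \eqref{eq:sandwich} by $\ell$, for both signs of $t-m$, now yields
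\[
1+M_m(0)=\frac{m}{s_m}+o(1)=1+\frac{\tilde E_n}{\bD}+o(1).
\]
By \eqref{eq:dict}, this is \eqref{eq:MMSE}.

\emph{Case 2: $k/(n\Delta_n)\to0$.}
Here both terms are asymptotic to the prior variance. We use a scalar estimate proved in Appendix B.

\begin{lemma}\label{lem:scalar}
If $P_\kappa$ has variance $v$, then $0\le v-\mmse_\kappa(r)\le re^{5rs_{\max}^2}v^2$ for all $r\ge0$.
\end{lemma}

Let $v:=\Var S_1\le Ck/n$ and $r_n:=2m/(N\Delta_n)\le C/\Delta_n$. Then $r_n$ is bounded and $r_nv\to0$, so $\mmse_{k/n}(r)=(1-o(1))v$ uniformly for $r\le r_n$. By \eqref{eq:fixed}, $\tilde E_n=(1-o(1))v$. Revealing $S_2,\ldots,S_n$ can only lower the MMSE of $S_1$. It leaves a scalar Gaussian channel with signal-to-noise ratio $\sum_\mu A_{\mu1}^2/\Delta_n$, which is at most $r_n$ with probability $1-o(1)$. Therefore $(1-o(1))v\le\E(S_1-\hat S_1)^2\le v$. Since $n^{1-\alpha}v\le C$, \eqref{eq:MMSE} follows.

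The last sentence of the theorem is proved in Appendix C.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Barbier and Macris(2019)]{BM}
J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 174, 2019. arXiv:1705.02780.

\bibitem[Barbier et~al.(2019)]{BKMMZ}
J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA}, 116, 2019. arXiv:1708.03395.

\bibitem[Barbier et~al.(2020)]{BMDK}
J.~Barbier, N.~Macris, M.~Dia and F.~Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. \emph{IEEE Trans. Inform. Theory}, 66, 2020. arXiv:1701.05823.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

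\bibitem[Chen and Mourrat(2026)]{CM}
H.-B.~Chen and J.-C.~Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870, 2026.

\bibitem[Chen and Xia(2021)]{CX}
H.-B.~Chen and J.~Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615, 2021.

\bibitem[Dominguez and Mourrat(2023)]{DM}
T.~Dominguez and J.-C.~Mourrat. Statistical mechanics of mean-field disordered systems: a Hamilton--Jacobi approach. arXiv:2311.08976, 2023.

\bibitem[Gross(1975)]{Gross}
L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1975.

\bibitem[Guo and Verd\'u(2005)]{GV}
D.~Guo and S.~Verd\'u. Randomly spread CDMA: asymptotics via statistical physics. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem[Guo et~al.(2005)]{GSV}
D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

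\bibitem[Luneau et~al.(2020)]{LBM}
C.~Luneau, N.~Macris and J.~Barbier. Information theoretic limits of learning a sparse rule. arXiv:2006.11313, 2020.

\bibitem[Mourrat(2018)]{Mourrat}
J.-C.~Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. arXiv:1811.01432, 2018.

\bibitem[Reeves(2016)]{ReevesCLT}
G.~Reeves. Conditional central limit theorems for Gaussian projections. arXiv:1612.09252, 2016.

\bibitem[Reeves(2017)]{ReevesAGN}
G.~Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580, 2017.

\bibitem[Reeves and Pfister(2016)]{RP}
G.~Reeves and H.~D.~Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. arXiv:1607.02524, 2016.

\bibitem[Tanaka(2002)]{Tanaka}
T.~Tanaka. A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. \emph{IEEE Trans. Inform. Theory}, 48, 2002.

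\bibitem[Truong(2023)]{Truong}
L.~V.~Truong. Fundamental limits and algorithms for sparse linear regression with sublinear sparsity. \emph{J. Mach. Learn. Res.}, 24(64):1--49, 2023. arXiv:2101.11156.
\end{thebibliography}

\appendix
\section*{Appendix A.}
We prove Lemma~\ref{lem:var}. Let $B$ be the matrix obtained by stacking the rows $a_1^T,\ldots,a_j^T$ on top of $\sqrt s\,\mathrm{Id}_n$, and let $G:=(W_1,\ldots,W_j,\tilde W)$. Then $D_j$ amounts to $(B,BX+G)$, and
\[
\Lambda:=\Lambda_j=-\log\sum_xP(x)\exp\Big(-\ip{G}{B(X-x)}-\tfrac12\|B(X-x)\|^2\Big).
\]
We apply (F4) with the Gaussian variables $(G,a_1,\ldots,a_j)$ and the entries of $X$. Let $X'$ be drawn from the posterior, independently of $X$ given $D_j$. Differentiating,
\[
\nabla_G\Lambda=B(X-\hat X_j),\qquad
\nabla_{a_\mu}\Lambda=\E\big[(y_\mu-\ip{a_\mu}{X'})(X-X')\,\big|\,X,D_j\big],\qquad
\nabla_X\Lambda=B^T\E[G|D_j].
\]
Since $B\hat X_j=\E[BX|D_j]$, we have $\E\|\nabla_G\Lambda\|^2\le\E\|BX\|^2=(j+s)\E\|X\|^2\le Cm$. The pair $(X',D_j)$ has the same law as $(X,D_j)$, so $y_\mu-\ip{a_\mu}{X'}$ is standard Gaussian. By the Jensen and Cauchy--Schwarz inequalities, $\E\|\nabla_{a_\mu}\Lambda\|^2\le(3\E\|X-X'\|^4)^{1/2}\le C$. The Gaussian variables thus contribute at most $Cm$.

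Suppose that resampling $X_i$ changes it by $u$, and let $b_i$ be the $i$th column of $B$. For fixed $(B,G)$, the function $\frac12\|BX\|^2-\Lambda$ is the logarithm of a sum of exponentials of affine functions of $X$, so it is convex. As $|u|\le Cm^{-1/2}$, this gives
\[
\Lambda^{(i)}-\Lambda\le u\,\E[\ip{b_i}{G}|D_j]+\tfrac12u^2\|b_i\|^2\le C\,\Xi\,\mathbf 1_{\{u\ne0\}},\qquad
\Xi:=\frac{|\E[\ip{b_i}{G}|D_j]|}{\sqrt m}+\frac{\|b_i\|^2}{m}.
\]
Here $\|b_i\|^2$ has the law of $s+\chi_j^2$, and $\ip{b_i}{G}$ is $\calN(0,\|b_i\|^2)$ given $b_i$. So $\Xi$ has bounded moments of every order. Also $\mathbb P(u\ne0)\le Cm/n$. H\"older's inequality with exponent $2/\alpha$ gives
\[
\sum_{i=1}^n\E(\Lambda^{(i)}-\Lambda)_+^2\le Cn\Big(\frac mn\Big)^{1-\alpha/2}\le Cm\,n^{\alpha/2}\le Cm^{3/2}.
\]
Adding the two contributions proves the lemma. \qed

\section*{Appendix B.}
We prove Lemma~\ref{lem:scalar}. Let $T$ be the centered input, let $T'$ be an independent copy, and put $Q(z):=e^{\sqrt r\,Tz-rT^2/2}$. The output $\sqrt r\,T+\calN(0,1)$ has density $\E Q(z)$ with respect to $\gamma$, and $\E Q(z)\ge e^{-rv/2}$ by Jensen's inequality. The quantity $v-\mmse_\kappa(r)$ is the variance of the posterior mean, so
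\[
0\le v-\mmse_\kappa(r)=\int\frac{(\E[TQ(z)])^2}{\E Q(z)}\,\gamma(dz)\le e^{rv/2}\,\E\big[TT'e^{rTT'}\big]=e^{rv/2}\,\E\big[TT'(e^{rTT'}-1)\big].
\]
The lemma follows from $x(e^{rx}-1)\le rx^2e^{r|x|}$, $|TT'|\le4s_{\max}^2$ and $v\le s_{\max}^2$. \qed

\medskip
We now verify the counterexample in Remark~\ref{rem}. Let $N=m$, $\alpha<1$, $k=n^\alpha$ and $\Delta_n=\Delta$, and suppose that $\rho:=\E_{P_*}S^2/(\delta\Delta)>0$. By \eqref{eq:dict} and Lemma~\ref{lem:scalar}, $M_0(s)\to\rho$ uniformly for $s\le m$. Hence $F_m(s)=\rho s/2+p(m,s)+o(m)$ on $(0,m]$, an interval that contains every minimizer of $F_m$. The main term is smallest at $s=m/(1+\rho)$, where it equals $\frac m2\log(1+\rho)$. So \eqref{eq:main} gives \eqref{eq:counter}. On the other hand, (F1) gives $\si_{k/n}(r)\le\frac r2\Var S_1$, and therefore
\[
0\le\min_E\fRS(E;\Delta)\le\fRS(0;\Delta)\le\frac{\delta}{2\Delta}\Var S_1\to0.
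\]

\section*{Appendix C.}
We show that uniqueness for all $n$ and all $\Delta>0$ implies (U). We may assume $\alpha=1$ and, along a subsequence, $k/n\to\kappa$. As in \eqref{eq:fixed}, the minimizers of $\Phi_{k/n,\Delta}$ correspond to those of $\fRS(\cdot\,;\Delta)$ and lie in $[\delta/(\Delta+s_{\max}^2),\delta/\Delta]$. So there is exactly one, say $r_n(\Delta)$. This settles the case of constant $k/n$.

In general, joint continuity of $\Phi$ implies that limits of minimizers are minimizers. In particular, each $r_n(\cdot)$ is continuous. Suppose that $\Phi_{\kappa,\Delta}$ has two minimizers $r'<r''$, and fix $r\in(r',r'')$ and $\varepsilon\in(0,\Delta)$. Changing $\Delta$ to $\Delta\pm\varepsilon$ adds an affine function of slope $\pm\varepsilon/2$ to $\Phi_{\kappa,\Delta}$. Hence all minimizers of $\Phi_{\kappa,\Delta+\varepsilon}$ are at most $r'$, and all minimizers of $\Phi_{\kappa,\Delta-\varepsilon}$ are at least $r''$. For large $n$ it follows that $r_n(\Delta+\varepsilon)<r<r_n(\Delta-\varepsilon)$, so $r=r_n(\Delta')$ for some $\Delta'$ within $\varepsilon$ of $\Delta$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $r$ minimizes $\Phi_{\kappa,\Delta}$. Thus $\Phi_{\kappa,\Delta}$ is constant on $(r',r'')$.

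This is impossible, because $\Phi_{\kappa,\Delta}$ is unbounded and real analytic on $(0,\infty)$. To check analyticity, take $S\sim P_\kappa$ and write
\[
\si_\kappa(r)=\frac r2\E S^2-\int_{\R}\frac{\E e^{-(z-rS)^2/(2r)}}{\sqrt{2\pi r}}\,\log\E e^{zS-rS^2/2}\,dz.
\]
For complex $r$ with $\operatorname{Re}r>0$ and $s_{\max}^2|\operatorname{Im}r|<1$, each value of $e^{zS-rS^2/2}$ has argument in $(-\frac12,\frac12)$. The logarithm is then holomorphic in $r$ and is $O(1+|z|)$, locally uniformly in $r$. The other factor has Gaussian decay in $z$, since $\operatorname{Re}(1/r)>0$. So the integral is holomorphic in this region. \qed

\end{document}
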